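\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\W}{\mathsf{W}}
\newcommand{\SW}{\underline{\mathsf{W}}}
\newcommand{\MSW}{\overline{\mathsf{W}}}
\newcommand{\WMC}{\widehat{\underline{\mathsf{W}}}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\rr}{\mathsf{r}}
\newcommand{\Pol}{\mathsf{Pol}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\sph}{\mathbb{S}^{d-1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\sinc}{sinc}

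\title{High-Dimensional Cram\'er--Wold Guarantees for Sliced\\ Wasserstein Distances between Log-Concave Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\allowdisplaybreaks

\begin{abstract}
Sliced Wasserstein distances are easy to estimate in high dimensions, but in general they control the classic distance only when they are exponentially small in the dimension $d$. We determine how small the average-sliced distance between two log-concave distributions must be to force $\W_2\le\epsilon\sqrt d$. Up to logarithmic factors in the exponent, the required accuracy is (i) $d^{-1/\epsilon^2}$ for strongly log-concave distributions; (ii) $d^{-1/\epsilon^{2/3}}$ if the condition number is also bounded; and (iii) $e^{-\sqrt d/\epsilon}$ for all log-concave distributions with bounded covariance. In (i) and (ii) the logarithms involve only $\epsilon$, so inverse-polynomial accuracy suffices, as do polynomially many fixed slices. These results follow from a dimension-free stability theorem for the moment problem: two strongly log-concave distributions with the same moments up to order $2k$ are at distance $\widetilde O(k^{-1/2})$ per coordinate. Each rate comes with a lower bound that matches it up to logarithms.
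\end{abstract}

\section{Introduction}

Sliced Wasserstein distances \cite{rabin} compare two distributions on $\R^d$ through their one-dimensional marginals. Writing $\theta_\sharp\mu$ for the law of $\theta^\intercal X$ when $X\sim\mu$, and $\sigma$ for the uniform law on $\sph$, the average- and max-sliced distances are
\[
\SW_p(\mu,\nu):=\Big[\int_{\sph}\W_p^p(\theta_\sharp\mu,\theta_\sharp\nu)\,d\sigma(\theta)\Big]^{1/p}
\quad\text{and}\quad
\MSW_p(\mu,\nu):=\max_{\theta\in\sph}\W_p(\theta_\sharp\mu,\theta_\sharp\nu).
\]
They serve as substitutes for the classic distance $\W_p$, notably as losses for generative models \cite{deshpande,nadjahi}. Nietert, Sadhu, Goldfeld, and Kato \cite{NSGK} quantified the benefit of this substitution. For log-concave populations, they bounded the sampling and Monte Carlo (MC) errors of $\SW_p$ with constants that do not grow with $d$. This paper quantifies its cost in the same setting. We ask what a small sliced distance implies about the $d$-dimensional distributions, which is a quantitative form of the Cram\'er--Wold theorem.

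\subsection{Comparing Sliced and Classic Distances}

For distributions on a ball, Bonnotte \cite{bonnotte} bounded $\W_1$ by a multiple of $\SW_1^{1/(d+1)}$. Carlier, Figalli, M\'erigot, and Wang \cite{CFMW} found the optimal exponent $1/d$. For $\MSW_1$, Bobkov and G\"otze \cite{BG} obtained the exponent $2/(d+2)$, which Niles-Weed and Shkrob \cite{NWS} proved optimal; see \cite{zighem} for other orders. These inequalities become informative only once the sliced distance is exponentially small in $d$. With polynomially many samples, however, the guarantees of \cite{NSGK} give only inverse-polynomial accuracy.

Niles-Weed and Shkrob asked which structural assumptions permit substantially better comparisons. Such comparisons are known for measures with few atoms and for measures near a discrete one \cite{doss,park,NWS}. They do not cover log-concave distributions, which in general need exponentially many atoms to be approximated.

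A related question is the stability of the moment problem. On the line, $k$ matching moments give Wasserstein distance $O(1/k)$ under bounded support, and weaker bounds under tail conditions \cite{KV,RW}. No tail condition gives a similar statement uniformly in $d$. By Tchakaloff's theorem, a measure with at most $(d+1)^k$ atoms matches $k$ moments of the standard Gaussian, yet for fixed $k$ it stays at distance of order $\sqrt d$ from it.

\subsection{Contributions}

We show that log-concavity of both distributions changes these conclusions. The natural scale of $\W_2$ is $\sqrt d$, the cost of the independent coupling. The table lists the value of $\log(1/\SW_1)$ needed to guarantee $\W_2\le\epsilon\sqrt d$.
\begin{center}
\begin{tabular}{lll}
\hline
Class & $\log(1/\SW_1)$ & Sharp up to\\
\hline
no shape constraint & $\Omega(d)$ & \\
log-concave, bounded covariance & $\sqrt d/\epsilon$ & powers of $\log d$\\
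strongly log-concave & $\epsilon^{-2}\log d$ & powers of $\log(1/\epsilon)$\\
strongly log-concave, bounded condition number & $\epsilon^{-2/3}\log d$ & powers of $\log(1/\epsilon)$\\
\hline
\end{tabular}
\end{center}
The first row is standard. The others are Theorems \ref{thm:strong}, \ref{thm:general}, and \ref{thm:lower}, which also give the ranges of the parameters. In the last two rows, the accuracy that \cite{NSGK} achieves with polynomial resources is enough to control the classic distance. One fixed set of polynomially many directions works for all pairs at once (Proposition \ref{prop:MC}).

The main step is Theorem \ref{thm:moments}, a stability bound for the moment problem whose rate does not depend on $d$. Its proof runs the reverse heat flows of the two distributions with the same Brownian motion. Equal moments imply that the two drifts have the same low-degree part. This does not directly keep the paths together: each drift is close to its low-degree part only under its own law, and the two laws can be nearly singular. We instead project the two-point motion of one flow onto polynomials. The projected kernel is almost conserved along the coupled paths, and every error term involves only one marginal law.

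\section{Background and Preliminaries}

\paragraph{Notation.} We write $|\cdot|$ for the Euclidean norm of a vector and the Hilbert--Schmidt norm of a matrix or tensor. For a multi-index $a$, $|a|$ is its order. We abbreviate $\int f\,d\pi$ to $\pi f$. The inner product, norm, and distance in $L^2(\pi)$ are $\langle\cdot,\cdot\rangle_\pi$, $\|\cdot\|_\pi$, and $\dist_\pi$. Polynomials of degree at most $k$ form the space $\Pol_k$. The vector $G$ is standard Gaussian, $\gamma_h:=\mathcal N(0,hI)$, and $P_hf(x):=\E f(x+\sqrt hG)$. The constants $c,C$ and those hidden by $\lesssim$ are universal.

\paragraph{Log-concave classes.} A distribution with density $e^{-V}$ is $\alpha$-\emph{strongly log-concave} if $V-\alpha|x|^2/2$ is convex, where $V=+\infty$ is allowed. The case $\alpha=0$ is log-concavity. We consider the following classes on $\R^d$:
\begin{itemize}
\item $\cC$ contains the log-concave distributions with covariance at most $I$.
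\item $\cS_\infty\subset\cC$ contains the $1$-strongly log-concave distributions, such as the restrictions of $\gamma_1$ to convex sets.
\item $\cS_\beta\subset\cS_\infty$, for $1\le\beta<\infty$, contains those for which $\beta|x|^2/2-V$ is also convex.
\end{itemize}
Other normalizations follow by scaling.

We use three standard facts. First, an $\alpha$-strongly log-concave $\pi$ satisfies $\Var_\pi\psi\le\alpha^{-1}\|\nabla\psi\|_\pi^2$ \cite{BL}. By iteration,
\begin{equation}\label{eq:iter}
\|\psi\|_\pi\le\alpha^{-j/2}\|\nabla^j\psi\|_\pi\qquad\text{if }\pi(\nabla^i\psi)=0\text{ for all }0\le i<j.
\end{equation}
Second, for $j\ge2$ the $L^j$ norm of a seminorm of a log-concave vector is at most $Cj$ times its $L^2$ norm (Borell's lemma \cite{borell}). Third, a centered $X$ with law in $\cC$ satisfies $\PP(|X|\ge C\sqrt d)\le e^{-\sqrt d}$ (Paouris' inequality \cite{paouris}).

\paragraph{Classic and sliced distances.} Our upper bounds are stated for the metric
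\[
\D(\mu,\nu):=\sup\big\{\W_2(A_\sharp\mu,A_\sharp\nu):A\in\R^{d\times d},\ |A|\le1\big\},
\]
which is a subspace robust Wasserstein distance in the sense of \cite{PC}. Taking $A=I/\sqrt d$ and $A=\theta\theta^\intercal$ gives
\[
\W_2\le\sqrt d\,\D\qquad\text{and}\qquad\MSW_2\le\D.
\]
For every coupling $(X,Y)$ of $\mu$ and $\nu$, summing over the rows of $A$ gives
\begin{equation}\label{eq:coupling}
\D(\mu,\nu)^2\le\sup_{\theta\in\sph}\E|\theta^\intercal(X-Y)|^2.
\end{equation}
Our hypotheses involve only $\SW_1$. Since $\SW_1\le\SW_p\le\MSW_p$, the upper bounds apply to all sliced distances.

\section{Comparison under Strong Log-Concavity}

The rates in this section are given by $\rr_\beta(K):=K^{-1/2}\wedge\beta K^{-3/2}$.

\begin{theorem}[Inverse-polynomial accuracy suffices]\label{thm:strong}
Let $1\le\beta\le\infty$, $2\le K\le d$, and $\mu,\nu\in\cS_\beta$. If $\SW_1(\mu,\nu)\le d^{-K}$, then
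\[
\frac{\W_2(\mu,\nu)}{\sqrt d}\le\D(\mu,\nu)\lesssim\rr_\beta(K)\log^9K .
\]
\end{theorem}

Accuracy $d^{-K}$ determines the moments up to an order proportional to $K$ (Appendix \ref{app:strong}). Theorem~\ref{thm:strong} therefore reduces to the following result.

\begin{theorem}[Dimension-free moment problem]\label{thm:moments}
There is a universal constant $C_0$ with the following property. Let $d\ge1$, $k\ge2$, $1\le\beta\le\infty$, and $\mu,\nu\in\cS_\beta$, with $\mu$ centered. If
\begin{equation}\label{eq:match}
|\mu x^a-\nu x^a|\le(dk)^{-C_0k}\qquad\text{for all }|a|\le2k,
\end{equation}
then $\D(\mu,\nu)\lesssim\rr_\beta(k)\log^9k$.
\end{theorem}

The proof, in Appendix \ref{app:moments}, first adds Gaussian noise of variance $t\asymp k^{-1}\log^6k$. Above this noise level, we show that the reverse flow is analytic in its starting point, with dimension-free bounds. It is then approximated by polynomials of degree $k$ to very high accuracy, which lets us couple the two smoothed laws with error $k^{-2}$. The rate $\rr_\beta(k)$ is the cost of removing the noise.

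\begin{remark}[Assumptions are needed on both distributions]
Let $\mu=\gamma_1$, and let $\nu$ be the empirical measure of $\lfloor e^d\rfloor$ samples from $\mu$. Then $\E\SW_1(\mu,\nu)\lesssim e^{-d/2}$ by \cite[Theorem 1]{NSGK}. On the other hand, a ball of radius $\sqrt d/10$ has Gaussian measure at most $e^{-1.8d}$, so $\W_1(\mu,\nu)\gtrsim\sqrt d$. This gives the first row of the table.
\end{remark}

\begin{remark}[Related techniques]
Several ingredients are borrowed. The monotonicity argument in Lemma \ref{lem:decay} is that of Klartag and Putterman \cite{KP}. Polynomial approximation at the Gaussian rate for strongly log-concave measures has been announced by Bizeul and Klartag (see \cite[Appendix A]{LMV}). We prove the versions that we need and claim no novelty for Lemmas \ref{lem:deriv} and \ref{lem:decay}. Appell polynomials and iterated Poincar\'e inequalities appear in \cite{KS} and in the work on the KLS conjecture \cite{BK,BKL}. Contraction of reverse heat flows is studied in \cite{KM,MS}, polynomial approximation of scores in \cite{GKL}, and the half-step denoiser of Lemma \ref{lem:half} in \cite{hyvarinen,BB}. Sample-complexity bounds for learning in Wasserstein distance appear in \cite{score}; our results are instead deterministic inequalities between distances.
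\end{remark}

\section{Comparison under Log-Concavity}

Without strong convexity the threshold moves from $\log d$ to $\sqrt d$, which is still far below the threshold $d$ for general distributions.

\begin{theorem}[All log-concave distributions]\label{thm:general}
Let $d\ge2$, $1\le L\le d$, and $\mu,\nu\in\cC$. If $\SW_1(\mu,\nu)\le e^{-L}$, then
\[
\frac{\W_2(\mu,\nu)}{\sqrt d}\le\D(\mu,\nu)\lesssim\frac{\sqrt d\,\log^{7/2}d}{L}.
\]
\end{theorem}

Theorem \ref{thm:general} is proven in Appendix \ref{app:general}. After a log-concave truncation, we decompose both distributions into posteriors given a weak Gaussian observation. These posteriors are strongly log-concave with parameter of order $L/d$. For most observations their moments nearly agree up to order $L/\log d$, so Theorem \ref{thm:moments} applies.

\section{Lower Bounds}

The preceding rates cannot be improved beyond logarithmic factors, even if $\W_2$ is replaced by $\W_1$.

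\begin{theorem}[Sharpness]\label{thm:lower}
Let $d$ exceed a universal constant.
\begin{enumerate}
\item[(i)] For $4\le\beta\le\infty$ and $2\le K\le cd/\log d$, there are $\mu,\nu\in\cS_\beta$ with
\[
\SW_1(\mu,\nu)\le d^{-K}\qquad\text{and}\qquad\W_1(\mu,\nu)/\sqrt d\gtrsim\rr_\beta(K)/\log^5K.
\]
\item[(ii)] For $\sqrt d\le L\le d/10$, there are $\mu,\nu\in\cC$ with
\[
\SW_1(\mu,\nu)\le e^{-L}\qquad\text{and}\qquad\W_1(\mu,\nu)/\sqrt d\gtrsim\sqrt d/(L\log^3d).
\]
\end{enumerate}
\end{theorem}

The examples, in Appendix \ref{app:lower}, are product measures. Half of the coordinates carry an oscillating perturbation with vanishing moments, in the spirit of \cite{DKS}. The other half are Gaussian, and they smooth out the perturbation in a typical slice. The one-dimensional construction also shows that Theorem \ref{thm:moments} is sharp up to powers of $\log k$ when $\beta\ge4$. Part (ii) shows that Theorem \ref{thm:strong} fails on $\cC$.

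\section{Finitely Many Slices and Samples}

In practice the integral defining $\SW_1$ is replaced by an MC average. For i.i.d.\ $\Theta_1,\dots,\Theta_m\sim\sigma$, set
\[
\WMC(\mu,\nu):=\frac1m\sum_{i=1}^m\W_1\big((\Theta_i)_\sharp\mu,(\Theta_i)_\sharp\nu\big).
\]
Since $\nu$ is typically fitted after the directions are drawn, we need a guarantee that is uniform in $\nu$.

\begin{proposition}[Monte Carlo guarantee]\label{prop:MC}
There is a universal $K_0$ such that the following holds for $K_0\le K\le d$ and $m\ge d^K$.
\begin{enumerate}
\item[(i)] With probability at least $1-d^{-K/2}$, all $\mu,\nu\in\cS_\beta$ with $\WMC(\mu,\nu)\le d^{-K}$ satisfy the conclusion of Theorem \ref{thm:strong}.
\item[(ii)] Let $\hat\mu_n$ be the empirical measure of $n\ge d^{4K}$ samples from $\mu\in\cS_\beta$, independent of the directions. With probability at least $1-2d^{-K/2}$, the set $\{\nu\in\cS_\beta:\WMC(\nu,\hat\mu_n)\le d^{-K}/2\}$ contains $\mu$, and all its members satisfy $\W_2(\mu,\nu)\lesssim\sqrt d\,\rr_\beta(K)\log^9K$.
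\end{enumerate}
\end{proposition}

The proof is in Appendix \ref{app:strong}. Thus any model in $\cS_\beta$ that reaches a small sliced training loss is close to the truth in $\W_2$, however it was found. We make no claim about the complexity of finding one.

\section{Summary and Concluding Remarks}

This paper studied how much information slicing retains about log-concave distributions.
\begin{itemize}
\item \textbf{Strong log-concavity:} Inverse-polynomial sliced accuracy controls the classic distance per coordinate. The rate is sharp up to logarithms in both the accuracy and the condition number.
\item \textbf{Log-concavity:} Accuracy $e^{-L}$ gives $\W_2=\widetilde O(d/L)$, and this is sharp up to logarithms for $\sqrt d\le L\le d/10$.
\item \textbf{Moments:} On $\cS_\beta$ with $\beta\ge4$, the worst-case error per coordinate in the moment problem is the same in every dimension, up to powers of $\log k$.
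\end{itemize}
Some questions remain. We have not optimized the logarithms. Our lower bounds concern the average-sliced distance, and max-slicing may do much better on $\cC$. Finally, because of its logarithmic factor, Theorem \ref{thm:lower}(ii) does not decide whether inverse-polynomial accuracy suffices on $\cC$ when $\epsilon$ is a fixed constant.

\appendix

\section{Heat Flow and Polynomial Approximation}

Let $\pi$ be log-concave and $h>0$. Write $\pi_h:=\pi*\gamma_h$, with density $e^{-V_h}$. The posterior $\pi^{h,y}(dx)\propto e^{-|x-y|^2/2h}\pi(dx)$ is $1/h$-strongly log-concave. The conditional expectation $Q_hg(y):=\pi^{h,y}g$ is a contraction from $L^2(\pi)$ to $L^2(\pi_h)$, and its adjoint is $P_h$.

Define the Appell tensors $\cA_j$ of $\pi^{h,y}$ by
\[
\frac{e^{w^\intercal x}}{\pi^{h,y}(e^{w^\intercal x})}=\sum_{j\ge0}\langle\cA_j(x),w^{\otimes j}\rangle.
\]
Let $B$ be a symmetric $j$-tensor and $p=\langle B,\cA_j\rangle\in\Pol_j$. Differentiating the generating function in $x$ and integrating shows that
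\begin{equation}\label{eq:appell}
\pi^{h,y}(\nabla^ip)=0\quad(0\le i<j),\qquad\nabla^jp=B.
\end{equation}
Expanding $Q_hg(y+hw)$ in $w$ gives
\begin{equation}\label{eq:taylor}
h^j\nabla^jQ_hg(y)=j!\,\pi^{h,y}(g\cA_j).
\end{equation}

\begin{lemma}[Derivative bounds]\label{lem:deriv}
For $g$ of polynomial growth and $j\ge1$,
\[
|\nabla^jQ_hg(y)|\le j!\,h^{-j/2}\big(\Var_{\pi^{h,y}}g\big)^{1/2}.
\]
If $\pi$ is $\alpha$-strongly log-concave, then for $\theta\in\sph$ and $j\ge1$,
\begin{equation}\label{eq:V}
\frac{\alpha}{1+\alpha h}I\preceq\nabla^2V_h\preceq\frac1hI,\qquad|\nabla^j\partial_\theta V_h|\le j!\,h^{-(j+1)/2}.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:iter} and \eqref{eq:appell}, the polynomial $\langle B,\cA_j\rangle$ is centered and has norm at most $h^{j/2}|B|$ in $L^2(\pi^{h,y})$. The first claim follows from \eqref{eq:taylor} by duality. Next, $\nabla V_h(y)=(y-\pi^{h,y}x)/h$ and $\nabla^2V_h(y)=I/h-\Cov(\pi^{h,y})/h^2$, where $\Cov(\pi^{h,y})\preceq(\alpha+1/h)^{-1}I$. This gives the Hessian bounds and the case $j=1$. For $j\ge2$, apply the first claim to $g=\theta^\intercal x$.
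\end{proof}

Call a function \emph{tame} if it is smooth and its derivatives of every order grow at most polynomially. The posterior mean is $1$-Lipschitz in $y$. Hence Lemma \ref{lem:deriv} shows that $\nabla V_h$ and $Q_hg$ are tame, locally uniformly in $h>0$. This justifies the differentiations and integrations by parts below. Set
\[
\cL_h:=\Delta-\nabla V_h\cdot\nabla,\qquad\cG_h:=\cL_h-\tfrac12\Delta.
\]
We have $\langle\cL_h\psi,\phi\rangle_{\pi_h}=-\langle\nabla\psi,\nabla\phi\rangle_{\pi_h}$ and Bochner's identity
\begin{equation}\label{eq:bochner}
\|\cL_h\psi\|_{\pi_h}^2=\|\nabla^2\psi\|_{\pi_h}^2+\langle\nabla^2V_h\nabla\psi,\nabla\psi\rangle_{\pi_h}.
\end{equation}
Since $e^{-V_h}$ solves the heat equation,
\begin{equation}\label{eq:conj}
e^{-V_h}(\partial_h-\cG_h)\psi=(\partial_h-\tfrac12\Delta)(\psi e^{-V_h}).
\end{equation}
In particular, $\frac d{dh}\pi_h\psi=\pi_h((\partial_h-\cG_h)\psi)$. It also follows that both $M=Q_hg$ and $M=\partial_\theta V_h$ solve $\partial_hM=\cG_hM$. For such $M$,
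\[
(\partial_h-\cG_h)M^2=-|\nabla M|^2,\qquad(\partial_h-\cG_h)|\nabla M|^2=-|\nabla^2M|^2-2\nabla M^\intercal\nabla^2V_h\nabla M.
\]
Integrating and using \eqref{eq:bochner}, we obtain
\begin{equation}\label{eq:energy}
\frac d{dh}\|M\|_{\pi_h}^2=-\|\nabla M\|_{\pi_h}^2,\qquad
\frac d{dh}\|\nabla M\|_{\pi_h}^2=-\|\cL_hM\|_{\pi_h}^2-\langle\nabla^2V_h\nabla M,\nabla M\rangle_{\pi_h}.
\end{equation}

\begin{lemma}[Decay of high degrees]\label{lem:decay}
Let $\pi$ be $\alpha$-strongly log-concave with $\alpha>0$. If $g$ is tame and orthogonal to $\Pol_k$ in $L^2(\pi)$, then $\|Q_hg\|_{\pi_h}^2\le(1+\alpha h)^{-(k+1)}\|g\|_\pi^2$.
\end{lemma}

\begin{proof}
Put $M=Q_hg$ and $u(h)=\|M\|_{\pi_h}^2$. Bessel's inequality for Hermite polynomials gives $|\nabla^jP_hM|^2\le j!\,h^{-j}P_h(M^2)$. Subtract from $P_hM$ the polynomial in $\Pol_k$ that centers its derivatives up to order $k$, and apply \eqref{eq:iter}. This gives
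\[
u(h)=\langle g,P_hM\rangle_\pi\le\|g\|_\pi\big[(k+1)!\,(\alpha h)^{-(k+1)}u(h)\big]^{1/2}.
\]
Thus $u(h)=O(h^{-(k+1)})$ as $h\to\infty$.

While $u>0$, set $\lambda=-u'/u$. Since $\|\nabla M\|_{\pi_h}^4\le u\|\cL_hM\|_{\pi_h}^2$, equations \eqref{eq:V} and \eqref{eq:energy} give $\lambda'\le-\lambda/(h+1/\alpha)$. So $n(h):=(h+1/\alpha)\lambda(h)$ is nonincreasing. If $n(h_0)<k+1$ for some $h_0$, integration bounds $u(h)$ below by a positive multiple of $h^{-n(h_0)}$ for $h\ge h_0$, a contradiction. Hence $n\ge k+1$ while $u>0$. Integrate this from $h_0$ to $h$, use $u(h_0)\le\|g\|_\pi^2$, and let $h_0\to0$.
\end{proof}

\begin{lemma}[High-order approximation]\label{lem:jackson}
Let $\pi$ be $\alpha$-strongly log-concave with $\alpha>0$, let $\psi$ be tame, and let $1\le j\le k/2$. Then
\[
\dist_\pi(\psi,\Pol_k)\le3\cdot2^{-j}\max_{0\le i\le j}\Big(\frac{32j}{\alpha k}\Big)^{i/2}\|\nabla^i\psi\|_\pi.
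\]
\end{lemma}

\begin{proof}
Let $g$ be the component of $\psi$ orthogonal to $\Pol_k$, and set $h=2j/(\alpha k)$. Since $1+x\ge2^x$ on $[0,1]$, Lemma \ref{lem:decay} gives $\|Q_hg\|_{\pi_h}\le2^{-j}\|g\|_\pi$. By the tower property, Lemma \ref{lem:deriv} for the measure $\pi_h$ and the function $Q_hg$ yields
\[
\|\nabla^iQ_{2h}g\|_{\pi_{2h}}\le i!\,h^{-i/2}\,2^{-j}\|g\|_\pi,\qquad i\ge0.
\]
Using the Appell tensors of $\pi^{2h,y}$, write $\psi=\sum_{i<j}\langle\pi^{2h,y}(\nabla^i\psi),\cA_i\rangle+e_y$. By \eqref{eq:iter} and \eqref{eq:appell}, $\pi^{2h,y}(e_y^2)\le(2h)^j\pi^{2h,y}|\nabla^j\psi|^2$. Multiply the expansion by $g$, integrate against $\pi^{2h,y}$ using \eqref{eq:taylor}, and average over $y\sim\pi_{2h}$. The result is
\[
\|g\|_\pi^2=\langle g,\psi\rangle_\pi\le\|g\|_\pi\Big[2^{-j}\sum_{i<j}(4h)^{i/2}\|\nabla^i\psi\|_\pi+(2h)^{j/2}\|\nabla^j\psi\|_\pi\Big].
\]
The bracket is at most $3\cdot2^{-j}\max_{i\le j}(16h)^{i/2}\|\nabla^i\psi\|_\pi$.
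\end{proof}

\section{The Reverse Flow}

In this section $\mu\in\cS_\beta$, the density of $\mu_\tau$ is $e^{-V_\tau}$, and $0<t\le1$. Define $H(z):=z-\frac t2\nabla V_t(z)$.

\begin{lemma}[Removing the noise]\label{lem:half}
We have $\D(\mu,H_\sharp\mu_t)\le2\sqrt t\wedge\beta t^{3/2}$.
\end{lemma}

\begin{proof}
For the first bound, couple $X\sim\mu$ with $H(X+\sqrt tG)$. Then use \eqref{eq:coupling} and $\|\partial_\theta V_t\|_{\mu_t}^2=\mu_t(\partial_\theta^2V_t)\le1/t$.

Now let $\beta<\infty$. Mixtures of log-convex functions are log-convex, so $\nabla^2V_\tau\preceq\beta I$. Put $M=\partial_\theta V_\tau$. Then $|\nabla M|\le\beta$, and \eqref{eq:energy} gives $\int_0^t\|\cL_\tau M\|_{\mu_\tau}^2\,d\tau\le\beta^2$.

Solve $\dot z_\tau=\frac12\nabla V_\tau(z_\tau)$ on $(0,t]$ with $z_t\sim\mu_t$. The continuity equation gives $z_\tau\sim\mu_\tau$, and $\partial_\tau M=\cG_\tau M$ gives $\theta^\intercal\ddot z_\tau=\frac14\cL_\tau M(z_\tau)$. By Taylor's formula, for $0<u<t$,
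\[
\big\|\theta^\intercal\big(z_u-z_t+(t-u)\dot z_t\big)\big\|_{L^2}\le\frac t4\int_u^t\|\cL_\tau M\|_{\mu_\tau}\,d\tau\le\beta t^{3/2}.
\]
Since $H(z_t)=z_t-t\dot z_t$ and $\D(\mu,\mu_u)\le\sqrt u$, letting $u\to0$ proves the second bound.
\end{proof}

\begin{lemma}[Analyticity of the flow]\label{lem:flow}
Let $\tau\ge t$, let $(b_u)_{t\le u\le\tau}$ be a continuous path with $b_\tau=0$, and let
\[
\Phi_u(z)=z-\int_u^\tau\nabla V_v(\Phi_v(z))\,dv+b_u .
\]
Fix $\theta\in\sph$, and put $F=\theta^\intercal H\circ\Phi_t$ and $r=\sqrt{t(1+\tau)}/64$. Then, everywhere,
\[
|\nabla F|\le\frac2{1+\tau}\qquad\text{and}\qquad|\nabla^jF|\le j!\,r^{-j}\quad(j\ge1).
\]
\end{lemma}

\begin{proof}
For a smooth map $\Phi$ and a given point, let $[\Phi]_j$ be the norm of the linear operator $T_j:w\mapsto\nabla^j(w^\intercal\Phi)/j!$. For scalar $g$, the tensor $\nabla^j(g\circ\Phi)/j!$ is the symmetrization of
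\[
\sum_{m\ge1}\ \sum_{j_1+\dots+j_m=j}(T_{j_1}\otimes\dots\otimes T_{j_m})\frac{\nabla^mg}{m!},
\]
where all $j_i\ge1$. Operator norms multiply under tensor products, and symmetrization is a contraction. Hence, for scalar or vector-valued $g$,
\begin{equation}\label{eq:faa}
[g\circ\Phi]_j\le\sum_{m\ge1}[g]_m\sum_{j_1+\dots+j_m=j}[\Phi]_{j_1}\cdots[\Phi]_{j_m}.
\end{equation}

Fix $z$ and differentiate the flow equation $j$ times. The term with $m=1$ is linear in $\nabla^j\Phi$. By \eqref{eq:V}, its propagator from time $v$ down to time $u$ has norm at most $(1+u)/(1+v)$. In particular $[\Phi_u]_1\le(1+u)/(1+\tau)$. The terms with $m\ge2$ are bounded as in \eqref{eq:faa}, with $[\nabla V_v]_m\le v^{-(m+1)/2}$.

For any integer $N\ge1$, set $A(u)=(1+u)^{-1}\sum_{j=1}^N[\Phi_u]_jr^j$ and $A_0=r/(1+\tau)$. Variation of constants gives
\[
A(u)\le A_0+\int_u^\tau\frac1{1+v}\sum_{m\ge2}v^{-(m+1)/2}\big((1+v)A(v)\big)^m\,dv.
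\]
As long as $A(v)\le2A_0$, we have $(1+v)A(v)/\sqrt v\le\frac1{32}\sqrt{t(1+v)/v}\le\frac12$. The integral is then at most
\[
8A_0^2\int_t^\tau(1+v)v^{-3/2}\,dv\le16A_0^2\big(t^{-1/2}+\tau^{1/2}\big)\le A_0/2.
\]
By continuity, $A\le2A_0$ on all of $[t,\tau]$. Therefore $\sum_j[\Phi_t]_jr^j\le4A_0\le\sqrt t/16$.

Finally, \eqref{eq:V} gives $[H]_m\le t^{-(m-1)/2}$ for $m\ge1$. The case $m=1$ yields the gradient bound. By \eqref{eq:faa}, $\sum_j[F]_jr^j\le\sqrt t\sum_{m\ge1}16^{-m}\le1$, which yields the remaining bounds.
\end{proof}

\section{Proofs of Results in the Main Text}

\subsection{Proof of Theorem \ref{thm:moments}}\label{app:moments}

The independent coupling gives $\D(\mu,\nu)\lesssim1$, so we may assume that $k$ exceeds a universal constant. Let $\Pi_\tau$ be the orthogonal projection onto $\Pol_k$ in $L^2(\mu_\tau)$, acting coordinatewise on vectors. The objects $V'_\tau,\cL'_\tau,\cG'_\tau,\Pi'_\tau,H'$ are defined from $\nu$ in the same way as their unprimed versions are from $\mu$. We drop the index $\tau$ when it is fixed. The moment hypothesis is used only through the next lemma.

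\begin{lemma}[Transfer]\label{lem:transfer}
Let $\eta=k^{-40}$ and $1/k\le\tau\le k^4$. If $C_0$ is large enough, then for all $p,q\in\Pol_k$,
\begin{equation}\label{eq:transfer}
|\langle p,q\rangle_{\mu_\tau}-\langle p,q\rangle_{\nu_\tau}|\le\eta\|p\|_{\mu_\tau}\|q\|_{\mu_\tau}.
\end{equation}
Suppose also that $\|\psi\|_{\mu_\tau}\le k^2$ and $|\langle\psi,p\rangle_{\mu_\tau}-\langle\psi',p\rangle_{\nu_\tau}|\le\eta k^2\|p\|_{\mu_\tau}$ for all $p\in\Pol_k$. Then $\|\Pi\psi-\Pi'\psi'\|_{\nu_\tau}\le4\eta k^2$.
\end{lemma}

\begin{proof}
Let $|p|_1$ be the sum of the absolute values of the coefficients of $p$, and normalize $\|p\|_{\mu_\tau}=\|q\|_{\mu_\tau}=1$. Since $\mu(P_\tau(p^2)+|x|^2/d)\le2$, some $x_0$ satisfies $P_\tau(p^2)(x_0)\le2$ and $|x_0|^2\le2d$. Expand $p(x_0+\sqrt\tau\,\cdot)$ in orthonormal Hermite polynomials. There are at most $(d+1)^k$ terms, each coefficient is at most $\sqrt2$, and each basis polynomial has $|\cdot|_1\le(Ck)^k$. Undoing the substitution gives $|p|_1\le(dk)^{Ck}$, and likewise for $q$. Consequently
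\[
|P_\tau(pq)|_1\le(Ck^3)^{2k}|p|_1|q|_1\le(dk)^{Ck}.
\]
Now \eqref{eq:transfer} follows from \eqref{eq:match}.

For the second claim, take $p=\Pi\psi-\Pi'\psi'$. Then
\[
\|p\|_{\nu_\tau}^2=\big[\langle\Pi\psi,p\rangle_{\nu_\tau}-\langle\Pi\psi,p\rangle_{\mu_\tau}\big]+\big[\langle\psi,p\rangle_{\mu_\tau}-\langle\psi',p\rangle_{\nu_\tau}\big]\le2\eta k^2\|p\|_{\mu_\tau}\le4\eta k^2\|p\|_{\nu_\tau}.\qedhere
\]
\end{proof}

\noindent\underline{Step 1: the coupling.} Set
\[
\ell=\lceil30\log_2k\rceil,\qquad J=\ell^2,\qquad t=2^{19}J^3/k,\qquad T=k^4.
\]
Since $k$ is large, $1/k\le t\le1$. Let $(B_\tau)_{t\le\tau\le T}$ be a Brownian motion run backwards from time $T$. Take $Z_T\sim\mu_T$, $Z'_T\sim\nu_T$, and $B$ independent, and solve
\[
Z_\tau=Z_T-\int_\tau^T\nabla V_u(Z_u)\,du+B_\tau,\qquad Z'_\tau=Z'_T-\int_\tau^T\nabla V'_u(Z'_u)\,du+B_\tau.
\]
The Fokker--Planck equation gives $Z_\tau\sim\mu_\tau$ and $Z'_\tau\sim\nu_\tau$.

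Fix $\theta\in\sph$, and put $f=\theta^\intercal H$ and $f'=\theta^\intercal H'$. We will show that
\begin{equation}\label{eq:goal}
\E|f(Z_t)-f'(Z'_t)|^2\lesssim k^{-4}.
\end{equation}
The coupling does not depend on $\theta$. So \eqref{eq:goal}, \eqref{eq:coupling}, and Lemma \ref{lem:half} give
\[
\D(\mu,\nu)\lesssim(\sqrt t\wedge\beta t^{3/2})+k^{-2}\lesssim\rr_\beta(k)\log^9k,
\]
which is the theorem.

Let $\bar B$ be an independent copy of $B$, and write $\bar\E$ for expectation over $\bar B$. Let $F_\tau$ be the random function from Lemma \ref{lem:flow} with $b_u=\bar B_u-\bar B_\tau$. Thus $F_\tau(z)$ is the value of $f$ at time $t$ along the $\mu$-flow started from $z$ at time $\tau$. Put $q_\tau:=\Pi_\tau F_\tau$. The function $f$ is $1$-Lipschitz and centered under $\mu_t$, and $\mu_\tau$ is $1/(1+\tau)$-strongly log-concave. Hence
\begin{equation}\label{eq:size}
\bar\E\|F_\tau\|_{\mu_\tau}^2=\|f\|_{\mu_t}^2\le2,\qquad\Var_{\mu_\tau}F_\tau\le\frac4{1+\tau}.
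\end{equation}

\medskip
\noindent\underline{Step 2: approximation at a fixed time.} Fix $\tau\in[t,T]$ and the path $\bar B$. We show that
\begin{equation}\label{eq:resid}
\begin{gathered}
\|\cL q-\Pi\cL q\|_{\mu_\tau}+\|\cL'q-\Pi\cL q\|_{\nu_\tau}\lesssim k^{-29},\\
\|\nabla q-\Pi\nabla F\|_{\mu_\tau}\le k^{-30},\qquad\|\nabla q\|_{\mu_\tau}\le k.
\end{gathered}
\end{equation}
Let $R=J/r$, with $r$ as in Lemma \ref{lem:flow}. Then $R^2=k/(128J(1+\tau))$, so $k^{-4}\le R^2\le k/128$. Since $r\le\sqrt\tau$, Lemma \ref{lem:flow} and \eqref{eq:V} give, for $1\le i\le J$ and every unit vector $w$,
\begin{equation}\label{eq:R}
|\nabla^iF|\le R^i,\qquad|\nabla^i\partial_wV|\vee|\nabla^i\partial_wV'|\le R^{i+1}.
\end{equation}
For $\pi\in\{\mu_\tau,\nu_\tau\}$ and $1\le j\le J$, Lemma \ref{lem:jackson} gives
\begin{equation}\label{eq:jack}
\dist_\pi(\psi,\Pol_k)\le3\cdot2^{-j}\max_{0\le i\le j}(2R)^{-i}\|\nabla^i\psi\|_\pi.
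\end{equation}
Apply this with $j=J$ to $F-\mu_\tau F$, using \eqref{eq:size} for the term $i=0$. For $g:=F-q$ we get
\begin{equation}\label{eq:g}
\|g\|_{\mu_\tau}\le6\cdot2^{-J}.
\end{equation}

We next bound the derivatives of $g$. Write $\mu_\tau$ as a mixture of the Gaussians $\mathcal N(x,\tau I)$. Under each one, expand $g=\sum_ng_{(n)}$ in Hermite components. Their $j$th derivatives are orthogonal, and
\[
\|\nabla^jg_{(n)}\|^2=\tau^{-j}n(n-1)\cdots(n-j+1)\|g_{(n)}\|^2.
\]
For $n>k$, the components of $g$ are those of $F$. Split the sum at $n=k$, use $J\le k/2$, and average over $x\sim\mu$. For $1\le j\le\ell+2$ this gives
\[
\|\nabla^jg\|_{\mu_\tau}^2\le(k/\tau)^j\|g\|_{\mu_\tau}^2+(2\tau/k)^{J-j}R^{2J}\le37k^{2j}4^{-J}.
\]
The last step uses $1/\tau\le k$ and $2\tau R^2/k\le1/4$. As $2^{-J}\le k^{-30\ell}$, we obtain $\|\nabla^jg\|_{\mu_\tau}\le k^{-20\ell}\le R^j$. Together with \eqref{eq:R} and \eqref{eq:transfer}, this yields
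\begin{equation}\label{eq:q}
\|\nabla^jq\|_\pi\le3R^j\qquad\text{for }1\le j\le\ell+2\text{ and }\pi\in\{\mu_\tau,\nu_\tau\}.
\end{equation}
Since $\Pi\nabla F-\nabla q=\Pi\nabla g$, the second line of \eqref{eq:resid} follows. The same Hermite expansion shows that
\begin{equation}\label{eq:markov}
\|\nabla p\|_{\mu_\tau}\le k\|p\|_{\mu_\tau}\qquad(p\in\Pol_k).
\end{equation}

By Leibniz's rule, with $\mathrm{Sym}$ denoting symmetrization,
\[
\nabla^j\cL q=\cL\nabla^jq-\sum_{i=1}^j\binom ji\,\mathrm{Sym}\sum_{n=1}^d\nabla^i\partial_nV\otimes\nabla^{j-i}\partial_nq .
\]
Let $0\le j\le\ell$. By \eqref{eq:bochner}, \eqref{eq:R}, and \eqref{eq:q}, the first term has $L^2(\mu_\tau)$ norm at most $3\sqrt2R^{j+2}$. The inner sum applies the operator $w\mapsto\nabla^i\partial_wV$ to one index of $\nabla^{j-i+1}q$, so its norm is at most $3R^{j+2}$. Thus $\|\nabla^j\cL q\|_{\mu_\tau}\le5R^2(2R)^j$. The same argument applies to $\cL'q$ under $\nu_\tau$, because \eqref{eq:q} holds for both measures. By \eqref{eq:jack} with $j=\ell$,
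\[
\|\cL q-\Pi\cL q\|_{\mu_\tau}\vee\|\cL'q-\Pi'\cL'q\|_{\nu_\tau}\le15R^22^{-\ell}\le k^{-29}.
\]

Finally, $\langle\cL q,p\rangle_{\mu_\tau}=-\langle\nabla q,\nabla p\rangle_{\mu_\tau}$ and $\langle\cL'q,p\rangle_{\nu_\tau}=-\langle\nabla q,\nabla p\rangle_{\nu_\tau}$. By \eqref{eq:transfer} and \eqref{eq:markov}, Lemma \ref{lem:transfer} applies with $\psi=\cL q$ and $\psi'=\cL'q$. It gives $\|\Pi\cL q-\Pi'\cL'q\|_{\nu_\tau}\le4k^{-38}$, which completes the proof of \eqref{eq:resid}.

\medskip
\noindent\underline{Step 3: an almost conserved quantity.} Define the deterministic kernels
\[
\Psi_\tau(z,z'):=\bar\E[F_\tau(z)F_\tau(z')],\qquad\widetilde\Psi_\tau:=(\Pi_\tau\otimes\Pi_\tau)\Psi_\tau=\bar\E[q_\tau\otimes q_\tau].
\]
On $[t,T]$ the drift is smooth, with bounded spatial derivatives of every positive order. So $\Psi$ is tame and satisfies the Kolmogorov equation of the two-point motion \cite{kunita},
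\[
(\partial_\tau-\cG_z-\cG_{z'})\Psi=\nabla_z\cdot\nabla_{z'}\Psi .
\]

The difference $\Psi_\tau-\widetilde\Psi_\tau$ is orthogonal to $\Pol_k\otimes\Pol_k$ in $L^2(\mu_\tau\otimes\mu_\tau)$ for every $\tau$. The Laplacian of $\R^{2d}$ preserves this space of polynomials. Integrating \eqref{eq:conj} for $\pi=\mu\otimes\mu$ against such a polynomial shows that $(\partial_\tau-\cG_z-\cG_{z'})(\Psi-\widetilde\Psi)$ is orthogonal to the same space. Since $\partial_\tau\widetilde\Psi\in\Pol_k\otimes\Pol_k$, projecting the Kolmogorov equation gives
\[
\partial_\tau\widetilde\Psi=\bar\E\Big[\Pi\cG q\otimes q+q\otimes\Pi\cG q+\sum_{n=1}^d\Pi\partial_nF\otimes\Pi\partial_nF\Big].
\]

As $\tau$ decreases, the pair $(Z,Z')$ has generator $\cG_z+\cG'_{z'}+\nabla_z\cdot\nabla_{z'}$. Set $S(\tau):=\E\widetilde\Psi_\tau(Z_\tau,Z'_\tau)$. It\^o's formula and the identity $\Pi\Delta q=\Delta q$ give
\begin{align*}
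-\frac{dS}{d\tau}=\bar\E\,\E\Big[&(\cL q-\Pi\cL q)(Z)\,q(Z')+q(Z)\,(\cL'q-\Pi\cL q)(Z')\\
&+\nabla q(Z)\cdot\nabla q(Z')-\Pi\nabla F(Z)\cdot\Pi\nabla F(Z')\Big].
\end{align*}
For fixed $\bar B$, apply the Cauchy--Schwarz inequality, which involves only the marginals $\mu_\tau$ and $\nu_\tau$. By \eqref{eq:transfer}, the two norms of a polynomial in $\Pol_k$ agree within a factor of $2$. Hence \eqref{eq:size} and \eqref{eq:resid} give $|dS/d\tau|\lesssim k^{-29}$.

At time $T$ the two points are independent, and $\mu_Tq_T=\mu_TF_T$. By \eqref{eq:transfer} and \eqref{eq:size},
\[
S(T)=\bar\E\big[(\mu_Tq_T)(\nu_Tq_T)\big]\ge\bar\E(\mu_TF_T)^2-2\eta\ge\|f\|_{\mu_t}^2-4/T-2\eta.
\]
Integrating over $[t,T]$, we conclude that $S(t)\ge\|f\|_{\mu_t}^2-Ck^{-4}$.

\medskip
\noindent\underline{Step 4: conclusion.} At time $t$ we have $F_t=f$, so $q_t=\Pi_tf$ is deterministic. Therefore
\[
\E|q_t(Z_t)-q_t(Z'_t)|^2\le(2+\eta)\|f\|_{\mu_t}^2-2S(t)\lesssim k^{-4}.
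\]
By \eqref{eq:g} and its analogue for $\nu$, both $\|f-\Pi_tf\|_{\mu_t}$ and $\|f'-\Pi'_tf'\|_{\nu_t}$ are at most $6\cdot2^{-J}$. Integration by parts gives
\[
\langle f,p\rangle_{\mu_t}=\langle\theta^\intercal z,p\rangle_{\mu_t}-\tfrac t2\langle1,\partial_\theta p\rangle_{\mu_t},
\]
and the same formula holds for $f'$ and $\nu_t$. So \eqref{eq:markov} and Lemma \ref{lem:transfer} give $\|\Pi_tf-\Pi'_tf'\|_{\nu_t}\le4k^{-38}$. The triangle inequality now proves \eqref{eq:goal}.\qed

\subsection{Proofs of Theorem \ref{thm:strong} and Proposition \ref{prop:MC}}\label{app:strong}

Let $\mu,\nu\in\cC$ and $\delta=\SW_1(\mu,\nu)$. After a common translation, $\mu$ is centered. Since $|\theta^\intercal\nu x|\le\W_1(\theta_\sharp\mu,\theta_\sharp\nu)$, we have
\begin{equation}\label{eq:trivial}
|\nu x|\lesssim\sqrt d\,\delta\qquad\text{and}\qquad\D(\mu,\nu)\lesssim1+\sqrt d\,\delta,
\end{equation}
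where the second bound uses the independent coupling.

\paragraph{Theorem \ref{thm:strong}.} By \eqref{eq:trivial}, $|\nu x|\lesssim1$, and we may assume that $K$ is large. Let $k=\lfloor cK\rfloor$ and $1\le j\le2k$. Put $M_j=\mu x^{\otimes j}-\nu x^{\otimes j}$ and $p_j(\theta)=\langle M_j,\theta^{\otimes j}\rangle$. For real $u,v$,
\[
|u^j-v^j|\le j|u-v|^{1/2}(|u|+|v|)^{j-1/2}.
\]
Apply this under an optimal coupling of $\theta_\sharp\mu$ and $\theta_\sharp\nu$. The Cauchy--Schwarz inequality and Borell's lemma give
\begin{equation}\label{eq:pj}
p_j(\theta)^2\le(Cj)^{2j+1}\,\W_1(\theta_\sharp\mu,\theta_\sharp\nu).
\end{equation}
The top Hermite component of $p_j$ has squared norm $j!|M_j|^2$. By homogeneity,
\[
j!|M_j|^2\le\E p_j(G)^2=\E|G|^{2j}\,\|p_j\|_\sigma^2\le(5d)^j(Cj)^{2j+1}d^{-K}.
\]
Since $k\le d$, this implies \eqref{eq:match} when $c$ is small. Theorem \ref{thm:moments} finishes the proof.\qed

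\paragraph{Proposition \ref{prop:MC}.} The homogeneous polynomials of degree $j$ span a subspace of $L^2(\sigma)$ of dimension $N_j\le d^j$. By rotation invariance, the squares of an orthonormal basis sum to $N_j$ at every point. The empirical Gram matrix $\Gamma_j$ of this basis therefore satisfies $\E|\Gamma_j-I|^2\le N_j^2/m$. Take $k=\lfloor cK\rfloor$ as above. With probability at least $1-8kd^{4k}/m\ge1-d^{-K/2}$, all $\Gamma_j$ with $1\le j\le2k$ satisfy $\Gamma_j\succeq I/2$.

On this event, $\|p\|_\sigma^2\le\frac2m\sum_ip(\Theta_i)^2$ for every homogeneous $p$ of degree at most $2k$. For $p(\theta)=\theta^\intercal\nu x$ this gives $|\nu x|^2/d\le2|\nu x|\,\WMC(\mu,\nu)$, so $|\nu x|\le1$. Hence \eqref{eq:pj} holds. Averaging it over the $\Theta_i$ and continuing as above proves (i).

For (ii), \cite[Theorem 1]{NSGK} gives $\E\,\WMC(\hat\mu_n,\mu)=\E\,\SW_1(\hat\mu_n,\mu)\lesssim n^{-1/2}\le d^{-2K}$. By Markov's inequality, $\WMC(\hat\mu_n,\mu)\le d^{-K}/2$ with probability at least $1-d^{-K/2}$. The triangle inequality and (i) give the claim.\qed

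\subsection{Proof of Theorem \ref{thm:general}}\label{app:general}

By \eqref{eq:trivial}, we may assume that $d$ is large, $L\ge\sqrt d$, $\mu$ is centered, and $|\nu x|\le1$. Write $\varsigma=\mu-\nu$.

\medskip
\noindent\underline{Step 1: a log-concave cutoff.} Let $N=\lfloor L/20\rfloor$ and $v(x)=e^{-|x|^2/(2C_1d)}$, where $C_1$ is a large constant. Define
\[
w(x):=\sum_{i=N}^{2N}\binom{2N}iv^i(1-v)^{2N-i}\ \propto\ \int_{|x|^2/(2C_1d)}^\infty\big(e^{-u}(1-e^{-u})\big)^N\,du .
\]
The second expression is the beta integral for a binomial tail. The tail of a log-concave density is log-concave and nonincreasing, so $w$ is log-concave. Also $0<w\le1$ and $1-w\le(4(1-v))^N$. Paouris' inequality therefore gives $\mu w\ge1-e^{-c\sqrt d}$.

Put $s=N/(2C_1d)$, so that $1/d\le s\le1/4$. Expanding in powers of $v$ gives
\[
w(x)=\sum_jc_je^{-b_j|x|^2/2},\qquad b_j\in[2s,4s],\qquad\sum_j|c_j|\le9^N.
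\]

The Fourier transform of $\varsigma$ satisfies $|\hat\varsigma(\xi)|\le2\wedge|\xi|\W_1(\theta_\sharp\mu,\theta_\sharp\nu)$, where $\theta=\xi/|\xi|$. So for $0<b\le1$, summing over multi-indices $n$,
\[
\sum_n\frac{b^{|n|}}{n!}\big[\varsigma(x^ne^{-b|x|^2/2})\big]^2=\iint e^{-b|x-x'|^2/2}\,d\varsigma(x)\,d\varsigma(x')=\E|\hat\varsigma(\sqrt bG)|^2\le2\sqrt d\,e^{-L}.
\]
Since $9^N\le e^{0.11L}$, the triangle inequality gives
\begin{equation}\label{eq:fock}
\sum_n\frac{(2s)^{|n|}}{n!}\big[\varsigma(x^nw)\big]^2\le e^{-2L/3}.
\end{equation}

\medskip
\noindent\underline{Step 2: posterior moments.} Let $e_y(x)=e^{y^\intercal x-s|x|^2/2}$. Then
\[
\int e_y(x)\,d\gamma_s(y)=1,\qquad\int e_y(x)e_y(x')\,d\gamma_s(y)=e^{sx^\intercal x'}.
\]
Set $D_a(y)=\varsigma(x^awe_y)$. By \eqref{eq:fock} and the bound $(a+n)!\le2^{|a|+|n|}a!\,n!$,
\begin{equation}\label{eq:Da}
\|D_a\|_{\gamma_s}^2=\sum_n\frac{s^{|n|}}{n!}\big[\varsigma(x^{a+n}w)\big]^2\le a!\,s^{-|a|}e^{-2L/3}.
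\end{equation}

Define $\zeta(y)=\mu(we_y)$ and $\mu^y=we_y\mu/\zeta(y)$, and define $\zeta'$ and $\nu^y$ from $\nu$ in the same way. Both $\mu^y$ and $\nu^y$ are $s$-strongly log-concave. Moreover, $\int\mu^y\zeta\,d\gamma_s=w\mu\le\mu$ and $\int\nu^y\zeta'\,d\gamma_s\le\nu$.

Let $k=\lfloor cL/\log d\rfloor$ with $c$ small. Call $y$ \emph{good} if
\[
\mu^y|x|^2\le d^5\qquad\text{and}\qquad|D_a(y)|\le e^{-L/5}\zeta(y)\quad\text{for all }|a|\le2k.
\]
By Markov's inequality and \eqref{eq:Da}, the points that are not good have $\zeta\,d\gamma_s$-measure at most
\[
d^{-4}+e^{L/5}(d+1)^{2k}(2kd)^ke^{-L/3}\le2d^{-4}.
\]
For good $y$ we have $\zeta'=\zeta-D_0\ge(1-e^{-L/5})\zeta$ and
\[
\zeta'\,(\mu^yx^a-\nu^yx^a)=D_a-D_0\,\mu^yx^a.
\]
Borell's lemma gives $|\mu^yx^a|\le d^{Ck}$ for $|a|\le2k$. So these moments of $\mu^y$ and $\nu^y$ differ by at most $d^{Ck}e^{-L/5}$. With a larger $C$, this remains true after the change of variables $x\mapsto\sqrt s(x-\mu^yx)$, which sends both laws into $\cS_\infty$ and centers the first. Hence \eqref{eq:match} holds if $c$ is small, and Theorem \ref{thm:moments} gives
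\[
\D(\mu^y,\nu^y)\lesssim\frac{\log^3k}{\sqrt{sk}}\lesssim\frac{\sqrt d\,\log^{7/2}d}L.
\]
Here we used the bound $\D\lesssim\sqrt t+k^{-2}\lesssim k^{-1/2}\log^3k$ from Step 1 of the proof of Theorem \ref{thm:moments}.

\medskip
\noindent\underline{Step 3: gluing.} Let $\lambda$ be the restriction of $(1-e^{-L/5})\zeta\,d\gamma_s$ to the good points. Then $\int\mu^y\,d\lambda\le\mu$ and $\int\nu^y\,d\lambda\le\nu$. The two remainders have equal mass, which is $O(d^{-4})$. Fix $A$ with $|A|\le1$. By the Cauchy--Schwarz inequality and Borell's lemma, any coupling of the remainders has $\int|A(x-x')|^2\lesssim d^{-2}$. Joint convexity of $\W_2^2$ gives
\[
\D(\mu,\nu)^2\lesssim\frac{d\log^7d}{L^2}+d^{-2}.
\]
The first term dominates because $L\le d$.\qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

\begin{lemma}[One-dimensional pair]\label{lem:pair}
For $k\ge2$ and $1\le\kappa\le k$, there are symmetric laws $\pi_+,\pi_-\in\cS_{4\kappa}$ on $\R$ with the same moments up to order $k$, with variance at most $C/\kappa$, and with
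\[
\W_1(\pi_+,\pi_-)\gtrsim\frac{\kappa}{k^{3/2}\log^3k}.
\]
\end{lemma}

\begin{proof}
Let $b=\sqrt\kappa$, $m=\lceil9\kappa\rceil$, and $\omega=C_1\sqrt k\log k$ with $C_1$ large. We use a band-limited window of Ingham's type \cite{ingham}. For i.i.d.\ $U_j$ uniform on $[-1,1]$, set
\[
\zeta=3eb\sum_{j=1}^m\frac{U_j}j,\qquad\chi(z)=\E e^{i\zeta z}=\prod_{j=1}^m\sinc\frac{3ebz}j,\qquad\psi(z)=\chi(z)\cos\omega z,
\]
where $\sinc z=\sin z/z$. Then $|\zeta|\le\omega/2$. Let $p$ be the orthogonal projection of $\psi$ onto $\Pol_k$ in $L^2(e^{-2x^2}dx)$. We first bound $\psi$ and $p$ at points $z$ with real part $x$ and $|\mathrm{Im}\,z|\le1/\omega$.

We have $|\sinc z|\le e^{|\mathrm{Im}\,z|}(1\wedge|z|^{-1})$. Using the second bound for the first $n=m\wedge\lfloor3b|x|\rfloor$ factors gives $|\chi(z)|\le e^{1/2-n}$. If $3b|x|>m$, then $x^2\ge3b|x|$. So in all cases
\[
|e^{-z^2}\psi(z)|\lesssim e^{-3b|x|}.
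\]
Next, $\psi(z)=\E e^{i\xi z}$ with $\xi=\zeta\pm\omega$, so $\omega/2\le|\xi|\le2\omega$. In terms of the monic Hermite polynomials,
\[
p(z)=\sum_{j\le k}\E\big[e^{-\xi^2/8}(i\xi/2)^j\big]\frac{\mathrm{He}_j(2z)}{j!}.
\]
Since $|\mathrm{He}_j(2z)|\le(2|z|+\sqrt j)^j$, we get $|p(z)|\le\omega^ke^{-\omega^2/32}e^{2|z|+\sqrt k}$. Consequently
\[
|e^{-z^2}p(z)|\le c_1e^{-3b|x|},\qquad c_1\lesssim\exp(k\log\omega+8k-\omega^2/32).
\]
Taking $C_1$ large makes $c_1$ as small as we wish, uniformly in $k$.

Let $\epsilon=c_2\kappa/\omega^2$ with $c_2$ small, and define
\[
g(x)=\epsilon\cosh(bx)\,e^{-x^2}(\psi-p)(x),\qquad d\pi_\pm=Z^{-1}(1\pm g)\,e^{-x^2}\sech(bx)\,dx,
\]
where $Z=\int e^{-x^2}\sech(bx)\,dx\asymp1/b$. Cauchy's estimates give $|g^{(j)}(x)|\lesssim\epsilon\omega^je^{-2b|x|}$ for $j\le2$. So $|g|\le1/2$ and $|(\log(1\pm g))''|\le\kappa\sech^2(bx)$.

The unperturbed potential has second derivative $2+\kappa\sech^2(bx)$. The perturbed ones therefore have second derivatives in $[2,2+2\kappa]$. By the choice of $p$, both $\pi_\pm$ are probability measures, with the same moments up to order $k$. They are symmetric, and their densities are at most $Cbe^{-b|x|}$, which gives the variance bound.

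Finally, test against the $1$-Lipschitz function $\omega^{-1}\cos\omega x$:
\[
\W_1(\pi_+,\pi_-)\ge\frac{2\epsilon}{\omega Z}\int e^{-2x^2}(\psi-p)\cos\omega x\,dx\ge\frac{2\epsilon}{\omega Z}\Big(\frac12\E e^{-\zeta^2/8}-\frac{c_1}b\Big).
\]
Here we wrote $\cos^2\omega x=(1+\cos2\omega x)/2$ and used that the Gaussian has a positive Fourier transform. The variable $\zeta$ is symmetric and unimodal, with standard deviation at most $Cb$. So $\PP(|\zeta|\le1)\gtrsim1/b$. For small $c_1$, the right side is at least $c\kappa/\omega^3$.
\end{proof}

Let $2\le k\le d/4$, $m=\lfloor d/2\rfloor$, and $\lambda>0$. Let $\mu_\pm$ be the law of
\[
(\lambda X_1,\dots,\lambda X_m,G_{m+1},\dots,G_d),
\]
with independent coordinates and $X_i\sim\pi_\pm$. Testing against $m^{-1/2}\sum_{i\le m}\phi(x_i)$ for $1$-Lipschitz $\phi$ gives
\begin{equation}\label{eq:low}
\W_1(\mu_+,\mu_-)\gtrsim\frac{\sqrt d\,\lambda\kappa}{k^{3/2}\log^3k}.
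\end{equation}

The slice in direction $\theta$ contains an independent Gaussian summand of variance $s^2=\sum_{i>m}\theta_i^2$. For $1$-Lipschitz $\phi$, we have $|(P_{s^2}\phi)^{(k+1)}|\le\sqrt{k!}\,s^{-k}$. Replace the $X_i$ one at a time and expand to order $k$. The moments match and $\E|X_i|^{k+1}\le(C\sqrt k)^{k+1}$, so
\[
\W_1(\theta_\sharp\mu_+,\theta_\sharp\mu_-)\le\lambda\sum_{i\le m}\big(C\lambda|\theta_i|/s\big)^k.
\]
Under $\sigma$, the ratio $|\theta_i|/s$ is a ratio of independent chi variables with $1$ and $d-m$ degrees of freedom. Since $k\le d/4$, its $k$th moment is at most $(Ck/d)^{k/2}$. Hence
\begin{equation}\label{eq:up}
\SW_1(\mu_+,\mu_-)\le\lambda d\,(C_2\lambda^2k/d)^{k/2}.
\end{equation}

\paragraph{Part (i).} Take $\lambda=1$ and $\kappa=(\beta/4)\wedge k$, so that $\mu_\pm\in\cS_\beta$. If $K\le\sqrt d$, take $k=\lceil10K\rceil$, so that $C_2k/d\le d^{-2/5}$. Otherwise take $k=\lceil2K\log d\rceil$, so that $C_2k/d\le e^{-2}$ when $c$ is small. In both cases \eqref{eq:up} is at most $d^{1-2K}\le d^{-K}$, and $K\le k\lesssim K\log K$. The claim follows from \eqref{eq:low}.

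\paragraph{Part (ii).} Take $k=\kappa=\lceil2L\rceil$ and $\lambda=c\sqrt{d/k}$ with $c$ small. Since $k\ge\sqrt d$, the variance of $\lambda X_i$ is at most $Cc^2d/k^2\le1$. Thus $\mu_\pm\in\cC$. The bound \eqref{eq:up} is at most $d^{3/2}e^{-2L}\le e^{-L}$, while \eqref{eq:low} is of order at least $d/(L\log^3d)$.\qed

\end{document}
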